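# The Optimal Metric Distortion of Kelly-Strategyproof Voting in Large Electorates Is $2+\sqrt5$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-valued social choice functions can be Kelly-strategyproof because they leave open which chosen alternative is eventually picked. This paper asks how good the *worst* chosen alternative can be guaranteed to be, in the sense of metric distortion. For unrestricted linear preferences over any number $m\ge3$ of alternatives, the optimal distortion of a Kelly-strategyproof function tends to $2+\sqrt5\approx4.236$ as the number of agents grows. Without strategyproofness the optimum is $3$, and with strategyproofness and single-valuedness it is unbounded. More generally, if an alternative has to be chosen uniquely whenever it wins all pairwise comparisons with a vote share of at least $\tau$, where $1/2<\tau\le(\sqrt5-1)/2$, the optimum tends to $1+2/\tau$. For Condorcet extensions it tends to $5$. All these guarantees are met by anonymous, neutral, and Pareto-optimal functions that are *set-monotonic* and hence also resist manipulation by groups.

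**JEL Classification Codes:** D71, C72

## 1 Introduction

By the theorem of Gibbard (1973) and Satterthwaite (1975), a single-valued social choice function (SCF) with at least three possible outcomes is manipulable or dictatorial. Set-valued SCFs offer a way out if agents compare sets as proposed by Kelly (1977): an agent only lies when every alternative he may get by lying is at least as good as every alternative he may get by telling the truth. Brandt (2015) showed that, for linear preferences, such lies are ruled out by *set-monotonicity*, and that several well-known Condorcet extensions satisfy this condition.

This escape depends on the agents not knowing how ties are broken. Every chosen alternative must be a possible final outcome, so a strategyproof SCF can only promise as much as the worst alternative it returns. Later work has examined how selective strategyproof SCFs can be and which axioms they can satisfy (e.g., Brandt and Geist, 2016; Brandt et al., 2022). To our knowledge, it has not been asked *how much social welfare must be given up to make an SCF Kelly-strategyproof*.

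We answer this question in the metric model of Anshelevich et al. (2018). Agents and alternatives are points of an unknown metric space, and agents rank alternatives by distance. The *distortion* of an SCF is the worst-case ratio between the total distance to a chosen alternative and the total distance to an optimal one. When incentives are ignored, the optimal distortion is $3$ (Gkatzelis et al., 2020; Kizilkaya and Kempe, 2022). A dictatorship among $n$ agents has distortion $2n-1$. Random dictatorship is strategyproof and guarantees a ratio of $3$ in expectation (Feldman et al., 2016; Anshelevich and Postl, 2017), but the alternative that is actually drawn may again be off by a factor of $2n-1$.

We show that, for unrestricted linear preferences over at least three alternatives, every Kelly-strategyproof SCF has distortion at least $2+\sqrt5-9/n$, and that some set-monotonic SCF has distortion at most $2+\sqrt5$. The lower bound assumes neither anonymity nor neutrality. In the limit, set-monotonicity thus costs no more than Kelly-strategyproofness itself.

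The constant is the endpoint of an exact trade-off between welfare and the power of majorities. If a vote share of $\tau\in(1/2,(\sqrt5-1)/2]$ in all pairwise comparisons has to suffice for a unique win, the optimal distortion in large electorates is $1+2/\tau$. Hence, under strategyproofness, *declaring more ties improves the guarantee for the worst chosen alternative*. An optimal SCF has to report a tie in a two-way race that ends 60 to 40, and Kelly-strategyproof Condorcet extensions cannot asymptotically do better than $5$.

The closest earlier result is due to Munagala and Wang (2019). Without considering incentives, they showed that their *weighted uncovered set* has distortion $2+\sqrt5$ and that this is best possible within a one-parameter family of rules. The metrics in our lower bound are adapted from their tight examples, and we combine them with an argument about smallest decisive coalitions in the tradition of Arrow (1963). Their bound has since been beaten, even by rules that only use pairwise margins (Charikar et al., 2025). Our lower bound implies that all such improvements are Kelly-manipulable in large electorates. In the Appendix, we show that the weighted uncovered set itself is Kelly-strategyproof, but that it can be manipulated by groups and therefore is not set-monotonic.

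Our set-monotonic SCFs are supports of stable lotteries. Building on Cheng et al. (2020) and Charikar et al. (2025), Shah (2026) and Cai et al. (2026a) introduced families of such lotteries and bounded their *expected* distortion. We use the members of Shah's family that correspond to Poisson distributions. Our integration over distance thresholds follows Charikar et al. (2024), and the two cutoffs in each ranking are those of Shah (2026, Lemma 3). What we add is a sharp bound for *every* alternative in the support, however small its probability. Bounds on entire supports have also been used to limit the amount of randomness in voting (Cai et al., 2026b; Jia and Peng, 2026).

The paper ends with remarks on ties, known Condorcet extensions, groups, Euclidean preferences, and abstention.

## 2 Preliminaries

There is a set $N$ of $n$ agents and a set $A$ of $m$ alternatives. A profile $R$ assigns to each agent $i$ a linear order $R_i$ on $A$ with strict part $P_i$. Throughout, all profiles are admissible. Orders are written as lists from best to worst. We let $L(x,R_i)=\{y\in A: x\,P_i\,y\}$ and $n_{xy}=|\{i\in N:x\,P_i\,y\}|$. A *bottom segment* of $R_i$ is a possibly empty set of alternatives that contains $L(x,R_i)$ whenever it contains $x$.

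An SCF $f$ maps each profile to a nonempty subset of $A$. It is *anonymous* and *neutral* if it treats agents and alternatives symmetrically, and *Pareto-optimal* if $n_{yx}=n$ implies $x\notin f(R)$. It is a *Condorcet extension* if $f(R)=\{x\}$ whenever $n_{xy}>n/2$ for all $y\neq x$. For $\tau\in(1/2,1)$, it is a *$\tau$-Condorcet extension* if $f(R)=\{x\}$ whenever $n_{xy}\ge\tau n$ for all $y\ne x$. A special role is played by
$$\tau^*=\frac{\sqrt5-1}{2}\approx0.618,\qquad\text{which satisfies}\quad 1-\tau^*=(\tau^*)^2\quad\text{and}\quad1+\frac2{\tau^*}=2+\sqrt5 .$$

### 2.1 Strategyproofness and Set-Monotonicity

For nonempty $X,Y\subseteq A$, write $Y\,\widehat P_i\,X$ if $y\,R_i\,x$ for all $y\in Y$ and $x\in X$, and at least one of these preferences is strict. In this case, $X\neq Y$ and $|X\cap Y|\le1$.

**Definition 1.** An SCF $f$ is *Kelly-strategyproof* if $f(R')\,\widehat P_i\,f(R)$ never holds for profiles $R$ and $R'$ that differ only in the order of agent $i$. It is *set-monotonic* if $f(R')=f(R)$ whenever $R'$ arises from $R$ by moving some $y\notin f(R)$ down one position in one agent's order.

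Brandt (2015, Theorem 1 and Remark 3) showed that every set-monotonic SCF is Kelly-strategyproof. It is even *group-strategyproof*: no coalition can change its reports so that $f(R')\,\widehat P_i\,f(R)$ holds for all of its members $i$.

### 2.2 Distortion

A pseudometric $d$ on $N\cup A$ is *consistent* with $R$ if $x\,R_i\,y$ implies $d(i,x)\le d(i,y)$. The *cost* of alternative $x$ is $c(x)=\sum_{i\in N}d(i,x)$.

**Definition 2.** The *distortion* of an SCF $f$ is the least $D\geq1$ such that $c(x)\le D\,c(y)$ for all profiles $R$, all $d$ consistent with $R$, all $x\in f(R)$, and all $y\in A$. It is infinite if there is no such $D$.

For single-valued SCFs, this is the usual definition. In general, it is the guarantee that holds however ties are broken.

### 2.3 Stable Lotteries

For $\theta>0$, let
$$\kappa=\frac1{e^\theta-1},\qquad g(t)=\kappa\,(e^{\theta t}-1),\qquad q=\int_0^1g(t)\,dt=\frac1\theta-\kappa .$$
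The function $g$ increases strictly from $g(0)=0$ to $g(1)=1$. The number $q$ is continuous in $\theta$, tends to $1/2$ as $\theta\to0$, and tends to $0$ as $\theta\to\infty$. For each $\tau\in(1/2,1)$, we can therefore fix a $\theta$ such that
$$q=1-\tau .$$
For $\tau=\tau^*$, this gives $\theta\approx1.47$.

Let $p$ be a lottery over $A$. For agent $i$, the *block* of $x$ is the interval of length $p(x)$ with left endpoint $p(L(x,R_i))$. The blocks tile $[0,1]$ in order from the worst alternative to the best. Let
$$u_i(x,p)=\int_0^1g\big(p(L(x,R_i))+t\,p(x)\big)\,dt\qquad\text{and}\qquad u(x,p)=\frac1n\sum_{i\in N}u_i(x,p).$$
Thus $u_i(x,p)$ is the mean of $g$ on the block of $x$, and
$$\sum_{x\in A}p(x)\,u_i(x,p)=q\qquad\text{for all }i\in N.\tag{1}$$

**Definition 3.** A lottery $p$ is *stable* if $u(x,p)\le q$ for all $x\in A$.

By (1), a stable lottery satisfies $u(x,p)=q$ whenever $p(x)>0$. One can read $u(x,p)$ as the probability that a random agent prefers $x$ to all of $K$ independent draws from $p$, where $K$ is Poisson with parameter $\theta$ conditioned on being positive, and ties are broken uniformly. Stable lotteries are thus random-size stable lotteries, whose existence was shown by Shah (2026, Theorem 3). For set-monotonicity, we also need uniqueness.

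**Proposition 1.** *For every $\tau\in(1/2,1)$, every profile admits exactly one stable lottery.*

*Proof.* Map $p$ to the set of all lotteries over the maximizers of $u(\cdot,p)$. Since $u$ is continuous, Kakutani's theorem yields a fixed point, and this fixed point is stable by (1).

For uniqueness, let $V_i(p',p)=\sum_xp'(x)\,u_i(x,p)$. We claim that
$$V_i(p',p)+V_i(p,p')>2q\qquad\text{for all }i\in N\text{ and all lotteries }p\ne p'.\tag{2}$$
For $j\in\{0,\dots,m\}$, let $F(j)$ and $G(j)$ be the probabilities that $p$ and $p'$ assign to the $j$ worst alternatives of agent $i$. Extend $F$ and $G$ to $[0,m]$ by linear interpolation. Then
$$V_i(p',p)=\int g(F)\,dG,\qquad V_i(p,p')=\int g(G)\,dF,\qquad q=\int g(F)\,dF=\int g(G)\,dG .$$
With $M=\theta(F+G)/2$ and $\Delta=\theta(F-G)/2$, we have $g(F)-g(G)=2\kappa e^M\sinh\Delta$. Since $\Delta(0)=\Delta(m)=0$, integration by parts gives
$$
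\begin{aligned}
V_i(p',p)+V_i(p,p')-2q&=-\int\big(g(F)-g(G)\big)\,d(F-G)\\
&=-\frac{4\kappa}\theta\int e^M\,d(\cosh\Delta-1)\;=\;\frac{4\kappa}\theta\int(\cosh\Delta-1)\,e^M\,dM .
\end{aligned}
$$
The last integrand is nonnegative, and $M$ is nondecreasing. On the unit interval belonging to an alternative $x$ with $p(x)\ne p'(x)$, $M$ increases strictly and $\Delta$ vanishes at most once. This proves (2). If $p$ and $p'$ were both stable, the left-hand side of (2), averaged over the agents, would be at most $2q$. ∎

Let $f_\tau(R)$ be the support of the stable lottery of $R$. The lottery merely serves to define this set. Nothing is assumed about how the final alternative is picked from it.

**Proposition 2.** *For every $\tau\in(1/2,1)$, the SCF $f_\tau$ is anonymous, neutral, Pareto-optimal, and set-monotonic. Moreover, $f_\tau(R)=\{x\}$ if and only if $n_{xy}\ge\tau n$ for all $y\neq x$.*

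*Proof.* Anonymity and neutrality follow from uniqueness. Let $p$ be the stable lottery of $R$. If $p(x)>0$ and $n_{yx}=n$, then $u(y,p)>u(x,p)=q$, which contradicts stability.

Next, let $p(y)=0$, and let one agent move $y$ below the alternative $x$ that directly follows it. The lower contour set of $x$ only gains an alternative of probability zero. Hence $u(y,p)$ weakly decreases and all other values $u(z,p)$ are unchanged. So $p$ remains stable, and the choice set is unchanged by Proposition 1.

Finally, if $p$ puts probability one on $x$, then $u(x,p)=q$ and $u(y,p)=n_{yx}/n$ for all $y\ne x$. This lottery is stable if and only if $n_{yx}\le(1-\tau)n$ for all $y\neq x$. ∎

## 3 The Results

**Theorem 1.** *For all $n$, all $m$, and all $\tau\in(1/2,\tau^*]$, the distortion of the set-monotonic SCF $f_\tau$ is at most $1+2/\tau$. In particular, the distortion of $f_{\tau^*}$ is at most $2+\sqrt5$.*

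*Proof.* Fix a profile $R$, its stable lottery $p$, and an alternative $x$ with $p(x)>0$. For a proper subset $J$ of $A$, let $B_i$ be the largest bottom segment of $R_i$ contained in $J$, and let $H_i$ be the smallest bottom segment of $R_i$ containing $J$. We first prove the purely ordinal inequality
$$\tau\,\big|\{i\in N:x\in B_i\}\big|\;\le\;\sum_{i\in N}\Big(g(p(H_i))-g(p(B_i))\Big)\tag{3}$$
and then apply it to sets of distant alternatives.

Since $B_i\subseteq J\subseteq H_i$, inequality (3) is trivial if $x\notin J$. So let $x\in J$ and $\pi=p(J)\in(0,1]$, and write
$$\alpha=\frac1n\big|\{i:x\in B_i\}\big|,\qquad b=\frac1n\sum_ig(p(B_i)),\qquad h=\frac1n\sum_ig(p(H_i)).$$
We have to show that $\tau\alpha\le h-b$. Stability yields one estimate for each of these three quantities.

First, $u_i(x,p)\le g(p(B_i))$ if $x\in B_i$, and $u_i(x,p)\le1$ otherwise. Hence $1-\tau=u(x,p)\le b+1-\alpha$, that is,
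$$\alpha\le\tau+b.\tag{4}$$

For the other two estimates, let $\beta(\ell)=\ell/(e^{\theta\ell}-1)$ with $\beta(0)=1/\theta$. This function is analytic on $\mathbb R$, and it satisfies $\beta(1)=\kappa$ and $\beta(-\ell)=e^{\theta\ell}\beta(\ell)=\beta(\ell)+\ell$. The mean of $g(t)+\kappa=\kappa e^{\theta t}$ on an interval $[a,a+\ell]$ equals
$$\frac{g(a)+\kappa}{\theta\,\beta(\ell)}=\frac{g(a+\ell)+\kappa}{\theta\,(\beta(\ell)+\ell)} .\tag{5}$$

The blocks of the alternatives in $J$ have total length $\pi$ and lie in $[0,p(H_i)]$. As $g$ is increasing, its mean on these blocks is at most its mean on $[p(H_i)-\pi,\,p(H_i)]$. Averaged over the agents, the former mean is $\frac1\pi\sum_{z\in J}p(z)u(z,p)=q$. Since $q+\kappa=1/\theta$, formula (5) gives
$$h\ge\beta(\pi)+\pi-\kappa.\tag{6}$$

If $\pi<1$, the blocks of the alternatives outside $J$ have total length $1-\pi$ and lie in $[p(B_i),1]$. The mean of $g$ on these blocks is at least its mean on $[p(B_i),\,p(B_i)+1-\pi]$, and the same reasoning gives
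$$b\le\beta(1-\pi)-\kappa.\tag{7}$$
Inequality (7) also holds if $\pi=1$. Indeed, pick any $z\notin J$. Then $B_i\subseteq L(z,R_i)$ for all $i$, so $b\le u(z,p)\le q=\beta(0)-\kappa$.

Together, (4), (6), and (7) imply
$$h-b-\tau\alpha\;\ge\;h-(1+\tau)b-\tau^2\;\ge\;\Phi(\pi),$$
where
$$\Phi(t)=t+\beta(t)-(1+\tau)\,\beta(1-t)+\tau\kappa-\tau^2 .$$

We show that $\Phi\ge0$ on $[0,1]$ by counting zeros. Using $\beta(0)-\beta(1)=1-\tau$ and $\tau\le\tau^*$, we find
$$\Phi(0)=1-\tau-\tau^2\ge0,\qquad\Phi(1)=0,\qquad\Phi(t)=-\tau t+O(1)\ \text{ as }t\to\infty .$$
Moreover, with $v=e^{\theta t}$,
$$(v-1)(e^\theta-v)\,\Phi(t)=tv(e^\theta-v)-(1+\tau)(1-t)v(v-1)+\tau(\kappa-\tau)(v-1)(e^\theta-v).$$
This is a nonzero linear combination of the five functions $1$, $e^{\theta t}$, $te^{\theta t}$, $e^{2\theta t}$, and $te^{2\theta t}$. By repeated use of Rolle's theorem, such a combination has at most four real zeros, counted with multiplicity (Pólya and Szegő, 1976, Part V, Problem 75). The factors $v-1$ and $e^\theta-v$ contribute one zero each. So $\Phi$ has at most two real zeros, counted with multiplicity.

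Suppose that $\Phi(t_0)<0$ for some $t_0\in(0,1)$. Then $\Phi$ has a zero in $[0,t_0)$. Since $\Phi$ is negative at $t_0$ and for large $t$, the total multiplicity of its zeros in $(t_0,\infty)$ is even, and it is positive because $\Phi(1)=0$. This gives at least three zeros, a contradiction. We have proved (3).

Now let $d$ be consistent with $R$, let $y\in A$, and write $\delta_i=d(i,y)$. For $t\ge0$, the set $J(t)=\{z\in A:d(y,z)>t\}$ does not contain $y$, so (3) applies to it. Let $B_i(t)$ and $H_i(t)$ be the corresponding bottom segments. We integrate (3) over $t$. All integrands are step functions that vanish for large $t$.

For the left-hand side, note that $x\in B_i(t)$ if and only if $d(y,w)>t$ for all $w$ with $x\,R_i\,w$. Every such $w$ satisfies $d(i,x)\le d(i,w)\le\delta_i+d(y,w)$. Therefore,
$$\int_0^\infty\mathbf 1[x\in B_i(t)]\,dt=\min_{w:\,x\,R_i\,w}d(y,w)\ge d(i,x)-\delta_i.\tag{8}$$

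For the right-hand side, note that $z\,R_i\,w$ implies
$$d(y,z)\le\delta_i+d(i,z)\le\delta_i+d(i,w)\le2\delta_i+d(y,w).$$
So every alternative ranked weakly below a member of $J(t+2\delta_i)$ belongs to $J(t)$. This means that $H_i(t+2\delta_i)\subseteq B_i(t)$. Since $g\le1$ on $[0,1]$,
$$\int_0^\infty g\big(p(H_i(t))\big)\,dt\le2\delta_i+\int_0^\infty g\big(p(B_i(t))\big)\,dt.\tag{9}$$

Combining (3), (8), and (9) yields $\tau\,(c(x)-c(y))\le2\,c(y)$, as required. ∎

**Theorem 2.** *Let $m\ge3$, and let $f$ be a Kelly-strategyproof SCF with distortion $D$. Then:*

1. *$D\ge2+\sqrt5-9/n$;*
2. *if $f$ is a $\tau$-Condorcet extension for some $\tau\in(1/2,1)$, then $D\ge1+2/\tau-12/n$;*
3. *if $f$ is a Condorcet extension, then $D\ge5-12/n$.*

*Proof.* We may assume that $D$ is finite. If all agents rank a nonempty set $T$ above all other alternatives, then $f(R)\subseteq T$. To see this, place the agents and $T$ at one point and the other alternatives at a second point.

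Fix three alternatives. We only consider profiles in which everyone ranks these three on top, followed by the remaining alternatives in a fixed order. The remaining alternatives are never chosen. We omit them from the notation and place them at a common distant point in the metrics below.

For $S\subseteq N$ and any labeling $x,y,z$ of the three alternatives, let $R^{S,z,y}$ be the profile
$$S:\ z,y,x\qquad\qquad N\setminus S:\ y,z,x .$$
Call $S$ *decisive* if $f(R^{S,z,y})=\{z\}$ for some labeling. By the initial observation, $N$ is decisive and $\emptyset$ is not. Let $s\ge1$ be the smallest size of a decisive coalition. We show that
$$D\ge1+\frac{2(n-1)}s\qquad\text{and}\qquad D\ge1+\frac{2(s-1)}{n-s+1}.\tag{10}$$

Suppose that the first inequality fails. Let $f(R^{S,z,y})=\{z\}$ with $|S|=s$, pick $k\in S$, and consider the profile $R^*$ given by
$$k:\ x,z,y\qquad\qquad S\setminus\{k\}:\ z,y,x\qquad\qquad N\setminus S:\ y,x,z .$$
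Take the shortest-path metric of a graph with unit-length edges on $x$, $y$, $z$, and two further vertices. The first further vertex is adjacent to $x$, $y$, and $z$ and holds agent $k$. The second is adjacent to $y$ and $z$ and holds the agents in $S\setminus\{k\}$. All other agents are located at $y$. The distances are as follows.

| | $x$ | $y$ | $z$ |
|---|---|---|---|
| $k$ | 1 | 1 | 1 |
| $S\setminus\{k\}$ | 3 | 1 | 1 |
| $N\setminus S$ | 2 | 0 | 2 |

Thus $c(y)=s$ and $c(x)=s+2(n-1)>D\,c(y)$.

Move from $R^{S,z,y}$ to $R^*$ one agent at a time. The metric is consistent with every profile along the way, so all choice sets are subsets of $\{y,z\}$. No agent changes his preference between $y$ and $z$. Each agent therefore ranks the three sets $\{y\}$, $\{y,z\}$, and $\{z\}$ strictly, and in the same way before and after his change. If the choice set changed in some step, the agent concerned could manipulate in one of the two directions. Hence $f(R^*)=\{z\}$.

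Next, let the agents in $N\setminus S$ switch to $x,z,y$ one at a time. Before switching, each of them ranks $z$ last among the three alternatives, so any change of the choice set would be a manipulation. Then let the agents in $S\setminus\{k\}$ switch to $z,x,y$ one at a time. After switching, each of them ranks $z$ first, so he could manipulate by switching back if the choice set changed. The choice set thus remains $\{z\}$. But the final profile is $R^{S\setminus\{k\},z,x}$, which contradicts the minimality of $s$.

For the second inequality, take any coalition $S'$ of size $s-1$. It is not decisive, and $f(R^{S',z,y})\subseteq\{y,z\}$, so $y\in f(R^{S',z,y})$. On the real line, place $z$ and the agents in $S'$ at $0$, the other agents at $1$, $y$ at $2$, and $x$ at $4$. Then $c(z)=n-s+1$ and $c(y)=c(z)+2(s-1)$. This completes the proof of (10).

Whenever $s\le\tau n+1$ for some $\tau\ge1/2$, the first inequality in (10) gives
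$$D\ge1+\frac{2(n-1)}{\tau n+1}\ge1+\frac2\tau-\frac{2(1+\tau)}{\tau^2}\cdot\frac1n .\tag{11}$$
The coefficient of $1/n$ is at most $12$ in absolute value, and less than $9$ for $\tau=\tau^*$.

If $s\le\tau^*n+1$, the first statement follows from (11). Otherwise, the second inequality in (10) gives $D\ge1+2\tau^*/(1-\tau^*)=2+\sqrt5$. The other two statements follow from (11), because $s\le\lceil\tau n\rceil$ for a $\tau$-Condorcet extension and $s\le\lfloor n/2\rfloor+1$ for a Condorcet extension. ∎

For given $n$, the SCF $f_\tau$ is a Condorcet extension whenever $1/2<\tau\le\frac12+\frac1{2n}$. Also, $f_{\tau^*}$ is a $\tau$-Condorcet extension for every $\tau\ge\tau^*$. The two theorems therefore match.

**Corollary 1.** *Let $m\ge3$ and $\tau\in(1/2,1)$. As $n\to\infty$, the smallest distortion of a Kelly-strategyproof SCF converges to*

- *$2+\sqrt5$ among all SCFs,*
- *$1+2/\min\{\tau,\tau^*\}$ among $\tau$-Condorcet extensions, and*
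- *$5$ among Condorcet extensions.*

*The limits are unchanged if set-monotonicity, anonymity, neutrality, and Pareto-optimality are required as well.*

Five remarks complete the picture.

**Remark 1 (Unavoidable ties).** Let $m\ge3$, and let $f$ be Kelly-strategyproof with distortion at most $2+\sqrt5$. By (10), every decisive coalition has at least $\tau^*(n-1)$ members. So $f(R^{S,z,y})=\{y,z\}$ whenever both $S$ and $N\setminus S$ have fewer than $\tau^*(n-1)$ members. By Proposition 2, $f_{\tau^*}$ reports this tie precisely when both have fewer than $\tau^*n$ members. Up to a single vote, its indecision in two-way races is forced.

**Remark 2 (Known Condorcet extensions).** For odd $n$, the uncovered set has distortion at most $5$ (Anshelevich et al., 2018), and hence so do the minimal covering set and the bipartisan set. All three are Kelly-strategyproof (Brandt, 2015). Theorem 2 shows that they are asymptotically optimal among Kelly-strategyproof Condorcet extensions.

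The bound of $5$ also holds for the *essential set*, the union of the supports of all maximal lotteries (Dutta and Laslier, 1999). Maximal lotteries are the stable lotteries for $g(t)=t$ and $q=\tau=1/2$. For this $g$, estimates (6) and (7) become $h\ge(1+\pi)/2$ and $b\le\pi/2$. Hence $h-b-\alpha/2\ge(1-\pi)/4\geq0$, and the rest of the proof of Theorem 1 is unchanged.

**Remark 3 (Groups).** Theorem 2 only uses deviations by single agents, whereas the SCFs of Theorem 1 are group-strategyproof. In large electorates, protection against coalitions thus causes no additional distortion. It does affect which SCFs can be used, as Theorem 3 in the Appendix shows.

**Remark 4 (Euclidean preferences).** The limits in Corollary 1 remain the same if only metrics induced by points in the Euclidean plane are considered. All metrics in the proof of Theorem 2 lie on a line, except for the graph metric. To replace it, fix $\varepsilon\in(0,1)$ and put $y=(0,0)$ and $z=(-2,0)$. Place $S\setminus\{k\}$ at $(-1,0)$ and $N\setminus S$ at $y$. Choose $x$ off the horizontal axis, at distance $2$ from $y$ and distance $3-\varepsilon$ from $(-1,0)$. Finally, place $k$ at the center of the circle through $x$, $y$, and $z$, whose radius $\rho$ depends only on $\varepsilon$. The first inequality in (10) becomes
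$$D\ge\frac{2(n-1)+(1-\varepsilon)(s-1)+\rho}{s-1+\rho}.$$
For $s\le\tau n+1$, the right-hand side is at least $1-\varepsilon+2/\tau-o(1)$ as $n\to\infty$. It remains to let $\varepsilon\to0$.

**Remark 5 (Abstention).** Under $f_\tau$, no agent can obtain a set he prefers in Kelly's sense by abstaining. Let $n\ge2$, and let $p\ne p'$ be the stable lotteries with and without agent $i$. Stability gives $\sum_{j}V_j(p',p)\le nq$ and $\sum_{j\ne i}V_j(p,p')\le(n-1)q$. Applying (2) to all $j\neq i$ yields $V_i(p',p)<q$. If $i$ weakly preferred every $x'$ in the support of $p'$ to every $x$ in the support of $p$, we would have $u_i(x',p)\ge u_i(x,p)$ for all these pairs. Then (1) would give $V_i(p',p)\ge q$, a contradiction.

## Appendix

Say that $x$ *dominates* $y$, written $x\gg y$, if $n_{xy}>\tau^*n$. Say that $x$ *covers* $y$ if $x\gg y$ and every alternative that dominates $x$ also dominates $y$. Since $\tau^*$ is irrational, the set $W(R)$ of uncovered alternatives is the weighted uncovered set, whose distortion is at most $2+\sqrt5$ (Munagala and Wang, 2019, Lemmas 3.5 and 3.7). Covering is transitive and irreflexive, so every alternative outside $W(R)$ is covered by one in $W(R)$.

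**Theorem 3.** *The SCF $W$ is Kelly-strategyproof for all $n$ and $m$. For $n=15$ and $m=6$, it is neither group-strategyproof nor set-monotonic.*

*Proof.* Suppose that $R$ and $R'$ differ only in the order of agent $i$, and that $Y\,\widehat P_i\,X$ for $X=W(R)$ and $Y=W(R')$. For $v\in Y\setminus X$, choose $\sigma(v)\in X$ that covers $v$ in $R$. For $v\in X\setminus Y$, choose $\sigma(v)\in Y$ that covers $v$ in $R'$.

Let $w\in Y$, and let $v$ be either a member of $X\setminus Y$ or a member of $Y\setminus X$ with $v\,R_i\,w$. We claim that if $\sigma(v)=w$, or if $w$ dominates $\sigma(v)$ in both profiles, then $w$ dominates $v$ in both profiles.

- If $v\in Y\setminus X$, covering implies that $w$ dominates $v$ in $R$. Hence $v\neq w$ and $v\,P_i\,w$. Agent $i$'s change cannot reduce the support of $w$ against $v$, so $w$ also dominates $v$ in $R'$.
- If $v\in X\setminus Y$, covering implies that $w$ dominates $v$ in $R'$. Since $w\,P_i\,v$, the same holds in $R$.

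Suppose that $\sigma$ has a cycle. The cycle alternates between $Y\setminus X$ and $X\setminus Y$. Let $w$ be the member of $Y$ on it that is lowest in $R_i$. Applying the claim backwards along the cycle shows that $w$ dominates itself, which is impossible.

So iterating $\sigma$ always leads into $X\cap Y$. As $X\ne Y$, this intersection is nonempty. It consists of a single alternative $w$, the lowest member of $Y$ in $R_i$. By the claim, $w$ dominates all other members of $X\cup Y$ in both profiles. Every alternative outside $X$ is covered in $R$ by a member of $X$, so $w$ dominates all other alternatives in $R$, and $X=\{w\}$. In the same way $Y=\{w\}$, a contradiction.

For the second statement, let $A=\{a_0,\dots,a_5\}$ with indices modulo $6$. For each $j$, two agents have the order $a_j,a_{j+1},\dots,a_{j+5}$. For each $j\in\{0,2,4\}$, one further agent has the order
$$a_j,\,a_{j+2},\,a_{j+4},\,a_{j+5},\,a_{j+3},\,a_{j+1}.$$
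Domination requires ten of the fifteen votes. The first twelve agents give $a_j$ ten votes against $a_{j+1}$, eight against $a_{j+2}$, and six against $a_{j+3}$. Counting the other three agents as well, we find that $a_j\gg a_{j+1}$ for all $j$, that $a_j\gg a_{j+2}$ for even $j$, and that there are no other dominations. So $a_j$ covers $a_{j+1}$ for odd $j$, and by symmetry $W(R)=\{a_1,a_3,a_5\}$.

Now let the last three agents reverse their orders within $\{a_0,a_2,a_4\}$ and within $\{a_1,a_3,a_5\}$. Then $a_j\gg a_{j+2}$ holds for odd $j$ instead of even $j$, and nothing else changes. The choice set becomes $\{a_0,a_2,a_4\}$, and all three agents strictly prefer every new winner to every old one. Hence $W$ is not group-strategyproof and therefore not set-monotonic. ∎
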